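# Lower Bounds on Describing and Computing the Capacity Region for Real-Time and Non-Real-Time Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the downlink of Ewaisha and Tepedelenlioğlu, in which a base station serves real-time (RT) and non-real-time (NRT) users under peak and average power constraints. Their description of the capacity region has variables for every joint fading state. We ask how far such a description can be shortened. For on-off channels, we give a closed-form test for the RT requirements. We then fix any i.i.d. fading law that either has finitely many levels, at least two of them nonzero, or has a density bounded below on an interval, as Rayleigh fading does. For $N$ RT users, a suitable slot length of order $N$ and a suitable power budget, every exact linear description of the feasible delivery rates needs $2^{\Omega(N/\log N)}$ inequalities. Every exact convex description by constraints of bounded dimension, logarithmic rate constraints included, needs $2^{\Omega(\sqrt N)}$ constraints. Admission control, with the accuracy given in binary, is #P-hard. For finitely many levels, the first bound is optimal up to the logarithm in the exponent, and all the bounds hold although each slot has only polynomially many candidate schedules.

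## I. Introduction

A base station that carries real-time traffic has two tasks. It must schedule the users it has admitted, and it must decide whether a set of delivery requirements can be met at all. Queue-based algorithms handle the first task when the requirements are feasible. The second task, admission control, calls for a usable description of the capacity region.

For erasure channels at fixed power, Hou, Borkar and Kumar [2] reduced feasibility to one inequality per user. Feasibility-optimal scheduling was extended to fading channels in [3]. Ewaisha and Tepedelenlioğlu [1] added power control in a system with both RT and NRT users. They derived the "Lambert" power policy and described a capacity region by assigning durations and powers in every joint fading state. That description is exponential in the number of users. Hardness results for one-shot resource allocation, such as [4], do not show that this size is necessary. Indeed, with a fixed number of fading levels, the per-slot problem of [1] has only polynomially many candidate sets.

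The closest earlier lower bounds come from auction theory, where the analogue of a capacity region is the set of feasible interim allocations. This set is tractable for one item or several identical items [5], [6], and it can be approximated much more generally [7]. Gopalan, Nisan and Roughgarden [8] proved that exact membership is #P-hard for public projects and several other settings. They exclude compact formulations under a complexity assumption. Their reductions choose the feasible sets, whereas ours are dictated by the rate function and by one fixed fading law shared by all users. Our bounds on size are also unconditional. They rest on known bounds for specific polytopes [9]–[12], which we embed in the capacity region.

Our contributions are the following.

- For on-off channels, we give the minimum average power for any RT requirements in closed form.
- For every finite fading law with two nonzero levels, we show that the convex hull of the 0/1 solutions of *any* linear system in $n$ variables is a face of a capacity region with $O(n)$ statistically identical users. The construction uses the Lambert policy.
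- For continuous fading, we obtain the same polytopes as sections of the region. In these instances only the peak power constraint is active.
- We deduce lower bounds on linear, convex and semidefinite descriptions, and we prove that admission control is #P-hard. We also give a two-level channel that is tractable at fixed power, so that its hardness is caused by power control.

The lower bounds concern exact descriptions and high-accuracy computation. They do not exclude $\epsilon$-approximations whose cost is polynomial in $N$ and $1/\epsilon$.

Sections II and III give the model and the problem. Section IV treats on-off channels. Sections V and VI contain the two constructions, Section VII derives the lower bounds, and Section VIII concludes.

## II. System Model

We use the model of [1], with slots of length $T$, $N$ RT users and any number of NRT users. The power gains $\gamma_i$ are i.i.d. across users and slots with law $\nu$. They are known at the start of each slot. We call $\nu$

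- *on-off* if it is supported on $\{0,1\}$;
- *multi-level* if its support $\mathcal M$ is finite and contains at least two positive gains;
- *continuous* if it has a density bounded below by a positive constant on some interval.

### A. Packet Arrival Model

In each slot, RT user $i$ receives a packet of $L$ nats with probability $\lambda_i$, independently of everything else. The packet expires at the end of the slot. The user requires a delivery ratio $q_i$, that is, $d_i=\lambda_iq_i$ deliveries per slot. NRT packets have no deadlines.

The *state* $\omega$ of a slot consists of the set $A$ of RT users that hold a packet, together with their gains.

### B. Service Model

Users are served one after another, at rate $\log(1+P\gamma)$ and power $P\le P_{\max}<\infty$. Sending a packet in time $\mu$ takes energy

$$E_\gamma(\mu)=\frac{\mu\,(e^{L/\mu}-1)}{\gamma},\qquad \mu\ge w(\gamma)\triangleq\frac{L}{\log(1+P_{\max}\gamma)}, \tag{1}$$

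where $w(0)=\infty$. A set $S\subseteq A$ is *feasible* if $\sum_{i\in S}w(\gamma_i)\le T$. Its energy $J_\omega(S)$ is the minimum of $\sum_{i\in S}E_{\gamma_i}(\mu_i)$ over durations $\mu_i\ge w(\gamma_i)$ of total at most $T$. We have $J_\omega(S)\le TP_{\max}$. Removing a user preserves feasibility and does not increase the energy.

## III. Problem Formulation

The capacity region consists of the RT delivery rates and NRT arrival rates that can be supported together. We study its section at zero NRT rates. Lower bounds for this section apply to the whole region.

**Definition 1.** The set $\mathcal D$ consists of the pairs $(d,p)$, $d\ge0$, for which some randomized rule, choosing a feasible set $S$ from the state, satisfies

$$d\le \mathbb E[\mathbf 1_S],\qquad \mathbb E[J_\omega(S)]\le Tp .$$

The *RT capacity region* is $\mathcal D(P_{\rm avg})=\{d:(d,P_{\rm avg})\in\mathcal D\}$.

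The set $\mathcal D$ is closed and convex. It is standard that such rules achieve every long-run average achievable by a causal policy [13, Ch. 4].

Definition 1 counts whole packets delivered on time, as the service model of [1] requires. The "Lambert region" of [1, Def. 5], as printed, constrains only the average number of nats sent to an RT user, and it can be larger. For one user with $\gamma\equiv1$, $\lambda=1/2$ and $q=L=T=1$, it asks for average power $e^{1/2}-1\approx0.65$. The deadlines require $(e-1)/2\approx0.86$.

Given weights $y\ge0$ and an energy price $x\ge0$, the *value* of a feasible set is $y(S)-xJ_\omega(S)$, where $y(S)=\sum_{i\in S}y_i$. A *maximizer* is a feasible set of largest value. Finding one is the per-slot problem of [1] without NRT traffic. Optimizing state by state gives

$$h(y,x)\triangleq\max_{(d,p)\in\mathcal D}\,(y\cdot d-xTp)=\mathbb E\Big[\max_S\big(y(S)-xJ_\omega(S)\big)\Big]. \tag{2}$$

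We measure the complexity of the region in two ways.

**Definition 2.** A *description of width $r$ and size $s$* represents a set as an affine image of

$$\{\xi\in\mathcal L:\ F_j(\xi)\in C_j,\ j=1,\dots,s\}.$$

Here $\mathcal L$ is an affine space of any finite dimension, the maps $F_j$ are affine, and the $C_j\subseteq\mathbb R^r$ are arbitrary convex sets. The description is *linear* if each constraint is one linear inequality. A *semidefinite description of size $s$* has instead one linear matrix inequality of order $s$.

Auxiliary variables, equations and real coefficients are free of charge. Width three already covers the rate constraints of [1], because the triples (nats, duration, energy) with $B\le\mu\log(1+\gamma E/\mu)$ form a convex set.

**Definition 3.** Fix $\nu$, $L$ and $P_{\max}$. The input of *admission control* consists of rationals $T$, $P_{\rm avg}$, $(\lambda_i,q_i)_{i\le N}$ and $\epsilon>0$, written in binary. The answer must be "yes" if $(d+\epsilon\mathbf 1,P_{\rm avg}-\epsilon)\in\mathcal D$. It must be "no" if $((d-\epsilon\mathbf 1)^+,P_{\rm avg}+\epsilon)\notin\mathcal D$. Otherwise either answer is allowed.

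## IV. Capacity Region for On-Off Channels

We begin with the tractable case. Let $A'$ be the set of users that have both a packet and gain one, and assume $p_i=\Pr(i\in A')>0$. At most $K=\min\{N,\lfloor T/w(1)\rfloor\}$ packets fit in a slot. By convexity, sending $k\le K$ packets costs energy $T(e^{kL/T}-1)$.

Put $\delta_0=0$ and $\delta_k=e^{kL/T}-e^{(k-1)L/T}$ for $k\ge1$. Number the users in decreasing order of $d_i/p_i$, and define

$$f_k(U)=\mathbb E\min\{k,|A'\cap U|\},\qquad G_k=\max_{0\le m\le N}\Big[\sum_{i\le m}d_i-f_k(\{1,\dots,m\})\Big].$$

**Theorem 1.** *For on-off channels and $d\ge0$, we have $(d,p)\in\mathcal D$ if and only if*

$$G_K=0\quad\text{and}\quad p\ge\sum_{k=0}^{K-1}(\delta_{k+1}-\delta_k)\,G_k. \tag{3}$$

*Proof.* Any rule that delivers $d$ satisfies $\mathbb E(|S|-k)^+\ge d(U)-f_k(U)$ for every $U$. Necessity follows, because $|S|\le K$ and

$$e^{|S|L/T}-1=\sum_{k<K}(\delta_{k+1}-\delta_k)(|S|-k)^+.$$

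For sufficiency, we first reduce to prefixes, in the manner of [2]. Let $U$ be a largest set maximizing $d(U)-f_k(U)$. For $i\in U$ and $j\notin U$,

$$d_i/p_i\ge\Pr(|A'\cap (U\setminus\{i\})|<k)\ge\Pr(|A'\cap U|<k)>d_j/p_j .$$

So $U$ is a prefix, and $G_k$ is the maximum over all sets.

Given $y\ge0$, let $U_\zeta=\{i:y_i>\zeta\}$, and let $k(\zeta)$ count the $r\in\{1,\dots,K\}$ with $\delta_r\le\zeta$. At price $x=1/T$, it is optimal to serve the user with the $r$th largest weight in $A'$ when $r\le K$ and that weight exceeds $\delta_r$. Hence $h(y,1/T)=\int_0^\infty f_{k(\zeta)}(U_\zeta)\,d\zeta$, and (3) gives

$$y\cdot d-h(y,1/T)\le\int_0^\infty G_{k(\zeta)}\,d\zeta\le p .$$

By scaling and continuity, $y\cdot d-xTp\le h(y,x)$ for all $y\ge0$ and $x\ge0$. Since $\mathcal D$ is closed, convex and monotone, it contains $(d,p)$. ∎

Once $K$ and $e^{L/T}$ are known, (3) takes $O(N^2)$ arithmetic operations. Thus the joint fading states can be eliminated entirely for on-off channels.

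## V. Construction for Multi-Level Channels

From now on, all users have the same arrival rate $\lambda\in(0,1)$. We proceed in three steps. We first show how ties in the per-slot problem shape the region. We then use the Lambert policy to create a tie between two large disjoint schedules. Finally, we choose weights that keep only the ties we want.

**Definition 4.** A *binary system* in $n$ variables is a nonempty set $Z=\{z\in\{0,1\}^n:Bz=g\}$, with any number of linear equations.

### A. Ties in the Per-Slot Problem

**Lemma 1.** *Let $z\mapsto v_z$ be an injective affine map such that every $v_z$, $z\in Z$, has entry $1$ at a fixed user $i_0$. Suppose that, for given $y$ and $x$:*

1. *in every state, any two distinct maximizers satisfy $\mathbf 1_S-\mathbf 1_{S'}=\pm v_z$ for some $z\in Z$;*
2. *for every $z\in Z$, such a pair occurs with probability $m_z>0$.*

*Then, for some $d^0$, the vectors $\mathbb E[\mathbf 1_S]$ of the rules that almost surely choose a maximizer are exactly*

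$$d^0+\sum_{z\in Z}\theta_zv_z,\qquad 0\le\theta_z\le m_z. \tag{4}$$

*For $\theta=\min_zm_z$, those with $\sum_z\theta_z=\theta$ form an affine copy of $\operatorname{conv}Z$.*

*Proof.* Distinct maximizers disagree on $i_0$, so a state has at most two. Let $d^0$ come from the rule that omits $i_0$ whenever there are two. Switching to the other maximizer in a state of type $z$ adds $v_z$, which gives (4). When $\sum_z\theta_z=\theta$, the upper bounds in (4) are redundant. The resulting set is $d^0+\theta\operatorname{conv}\{v_z:z\in Z\}$. ∎

### B. Two Schedules with the Same Value

Fix two levels $\gamma_1>\gamma_0>0$ of $\nu$. In this subsection, subscripts $0$ and $1$ refer to these levels.

**Lemma 2.** *There are constants $C,\kappa_0>0$ with the following property. For every $n\ge1$ there are integers $2n\le b<a\le Cn$ and positive numbers $\phi,c_0,c_1$ and $T=\Theta(n)$, with $bc_0>ac_1$, such that the following holds.*

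*Let the slot length be $T'\in[T,\,T+T/(2ab)]$, and let $x=1$. Suppose that $A$ consists of a set $U$ of $a$ users with gain $\gamma_1$ and weight $c_1$, and a set $H$ of $b$ users with gain $\gamma_0$ and weight $c_0$. Then $U$ and $H$ are feasible, with values in $[\phi T,\phi T']$. Every other feasible set has value at most $\phi T'-\kappa_0n^{-4}$.*

*Proof.* Put a price $\phi>0$ on time, and let

$$\psi(R)=(R-1)e^R+1=\sum_{k\ge2}\frac{(k-1)R^k}{k!}.$$

On $\mu>0$, the formula in (1) gives $E_\gamma'(\mu)=-\psi(L/\mu)/\gamma$ and $E''_\gamma(\mu)=L^2e^{L/\mu}/(\gamma\mu^3)$. For $l\in\{0,1\}$, the function $E_{\gamma_l}(\mu)+\phi\mu$ is therefore minimized only at $\mu_l=L/R_l$, where $\psi(R_l)=\phi\gamma_l$. The corresponding power is the Lambert power of [1, Thm. 4], which can be written as

$$P_l=\frac{e^{R_l}-1}{\gamma_l}=\frac{\phi}{R_l/(1-e^{-R_l})-1}.$$

Since $R_1>R_0$, we have $P_1<P_0$, in agreement with [1, Thm. 5]. Let $c_l=\mu_l(P_l+\phi)$ be the minimum value.

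*Choice of the price.* The ratio $\rho(\phi)=R_1/R_0>1$ is smooth and tends to $\sqrt{\gamma_1/\gamma_0}$ as $\phi\to0$. It is strictly below this limit, because $\psi(R)/R^2$ is strictly increasing. So $\rho$ is not constant on any interval $(0,\bar\phi)$. Both powers tend to zero with $\phi$. We may thus fix a compact interval $\Phi\subset(0,\infty)$ on which $\rho'\ne0$ and $P_0<P_{\max}$. Its image $I=\rho(\Phi)$ has positive length.

Let $b$ be the least power of two that is at least $\max\{2n,2/|I|\}$. The interval $bI$ contains an odd integer $a$. Then $a$ and $b$ are coprime, and $b<a=O(n)$. Choose $\phi\in\Phi$ with $\rho(\phi)=a/b$, and put

$$T=a\mu_1=b\mu_0 .$$

Then $bc_0-ac_1=T(P_0-P_1)>0$.

*Values.* Consider a schedule that serves $S$ with durations $t_i$ and leaves time $\iota\ge0$ idle. Let $l(i)$ be the level of user $i$. The weight of the schedule minus its energy is

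$$\phi T'-\phi\iota-\sum_{i\in S}\big[E_{\gamma_{l(i)}}(t_i)+\phi t_i-c_{l(i)}\big]. \tag{5}$$

Every bracket is nonnegative. Serving $U$ or $H$ with the durations $\mu_l$ is allowed and gives $\phi T$. This proves the first claim.

Any other set has $k_1\le a$ members in $U$ and $k_0\le b$ in $H$, with $(k_1,k_0)\notin\{(a,0),(0,b)\}$. By coprimality,

$$|k_1\mu_1+k_0\mu_0-T|=\frac{T}{ab}\,|k_1b+k_0a-ab|\ge\frac{T}{ab}.$$

Hence $\iota+\sum_i|t_i-\mu_{l(i)}|\ge T/(2ab)$. One of these terms is at least $T/(2ab(a+b+1))=\Theta(n^{-2})$. Both functions $E''_{\gamma_l}$ are bounded below on $(0,2\mu_0]$, uniformly in $\phi\in\Phi$. By convexity, the corresponding loss in (5) is $\Omega(n^{-4})$. ∎

Lemma 2 says that the Lambert durations can be tuned so that the slot is filled exactly by the strong users alone or by the weak users alone, and by no mixture of the two.

### C. Faces of the Capacity Region

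**Theorem 2.** *Fix a multi-level law, $L$, $P_{\max}$ and $\lambda\in(0,1)$. For every $n$ there are $N=O(n)$ and $T=\Theta(n)$ with the following property. For every binary system $Z$ in $n$ variables, there is a budget $P_{\rm avg}$ for which a face of $\mathcal D(P_{\rm avg})$ is affinely isomorphic to $\operatorname{conv}Z$.*

*Proof.* Take the parameters of Lemma 2 with $T'=T$. Give each variable a twin, constrained to equal it. Then add variables constrained to be zero until there are $a$ in all. This changes $\operatorname{conv}Z$ only by an affine isomorphism. We keep the notation $Bz=g$.

There are $N=2a+b$ users: a set $H$ of $b$ *heavy* users, and a pair $j,\bar\jmath$ of *light* users for each variable. For $z\in\{0,1\}^a$, define

$$U_z=\{j:z_j=1\}\cup\{\bar\jmath:z_j=0\},\qquad v_z=\mathbf 1_H-\mathbf 1_{U_z}.$$

Let $V=\operatorname{span}\{v_z:z\in Z\}$. Every $v\in V$ takes a constant value $t$ on $H$ and satisfies

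$$v_j+v_{\bar\jmath}=-t\quad(j\le a),\qquad B\,(v_j)_{j\le a}=-tg. \tag{6}$$

We use two consequences of (6).

- A vector in $V\cap\{0,\pm1\}^N$ with $t=\pm1$ equals $\pm v_z$ for some $z\in Z$.
- No vector $\mathbf 1_{\{i\}}-\mathbf 1_{\{k\}}$, with $i\ne k$ light, lies in $V$. The first equation would force $i$ and $k$ to be a pair. Then $(v_j)_{j\le a}$ would have exactly one nonzero entry, which violates a twin equation or a zero equation.

*The weights.* Let $c$ equal $c_0$ on heavy users and $c_1$ on light users. Take $x=1$ and $y=c+u$ with $u\in V^\perp$. There are finitely many states and sets. So, for small $u$, we have $y>0$ and every maximizer for $y$ is also a maximizer for $c$. By avoiding finitely many proper affine subspaces of $V^\perp$, we also arrange that

- sets $S,S'$ of equal value under $y$ satisfy $\mathbf 1_S-\mathbf 1_{S'}\in V$;
- the light users have distinct weights.

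*The ties.* Let $S\ne S'$ be maximizers for $y$ in some state. Suppose their difference has $t=0$. By (6), there are light users $i\in S\setminus S'$ and $k\in S'\setminus S$.

If their gains differ, say $\gamma_k>\gamma_i$, replace $i$ by $k$ in $S$. This keeps $S$ feasible, keeps $c(S)$ and strictly lowers the energy, contradicting optimality for $c$. If their gains are equal, replace the one of smaller weight by the other. This improves $S$ or $S'$ under $y$, again a contradiction. These are the exchanges used in [1, Thms. 2 and 6]. Thus $t=\pm1$, and condition 1 of Lemma 1 holds with any $i_0\in H$.

For $z\in Z$, consider the state in which $A=H\cup U_z$, the users in $H$ have gain $\gamma_0$, and those in $U_z$ have gain $\gamma_1$. It has positive probability. By Lemma 2, its maximizers for $c$ are $H$ and $U_z$. Both remain maximizers for $y$, because $u\cdot v_z=0$. This is condition 2.

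*The power budget.* Two maximizers that differ by $v_z$ differ in energy by

$$y\cdot v_z=bc_0-ac_1\triangleq\Delta>0,$$

whatever $z$ is. So the rule in (4) has expected energy $J^0+\Delta\sum_z\theta_z$, for a constant $J^0$. Set $TP_{\rm avg}=J^0+\Delta\theta$.

By (2), the inequality $y\cdot d\le h(y,1)+TP_{\rm avg}$ is valid on $\mathcal D(P_{\rm avg})$. Since $y>0$, it is tight exactly when $d=\mathbb E[\mathbf 1_S]$ for a rule that chooses maximizers and spends the whole budget. These are the points (4) with $\sum_z\theta_z=\theta$. Lemma 1 completes the proof. ∎

Theorem 2 says that the faces of the region can be as complicated as any 0/1 program. Yet a maximizer in one slot is found among $(N+1)^{|\mathcal M|}$ candidates: choose how many users to serve at each level, and take those of largest weight. The complexity arises from averaging over the states.

## VI. Extensions to Continuous Fading Channels

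Under continuous fading, the states used in Lemma 2 may have probability zero. We obtain ties from the peak power constraint instead, and set $x=0$.

The function $w$ is smooth and strictly monotone. So there are rationals $w_*>0$, $\beta\in(0,1/10)$ and $\kappa>0$ such that $w(\gamma_i)$ has density at least $\kappa$ on $[(1-4\beta)w_*,(1+4\beta)w_*]$.

**Lemma 3.** *Let $T=kw_*$, $x=0$ and $y\in[1-\beta,1+\beta]^N$. Suppose that unequal subset sums of $y$ differ by at least $\sigma$, where $0<\sigma\le\beta$. Let $S,S'\subseteq A$ have $k$ members each, with $y(S)=y(S')$. Given $A$, both are maximizers with probability at least $(\kappa\sigma w_*/(4k))^{|A|}$.*

*Proof.* Put $w_i^\circ=Ty_i/y(S)$ and $\delta=\sigma/(2k)$. Each interval $[(1-\delta)w_i^\circ,w_i^\circ]$ lies in the range above and has length at least $\delta w_*/2$. With the stated probability, $w(\gamma_i)$ falls in its interval for every $i\in A$.

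In that case $S$ and $S'$ are feasible. Every feasible set has weight at most $y(S)/(1-\delta)<y(S)+\sigma$, and hence at most $y(S)$. ∎

**Theorem 3.** *Let $\nu$ be continuous, $N=5n$, $T=2nw_*$ and $P_{\rm avg}\ge P_{\max}\min\{1,N\lambda\}$. For every binary system $Z$ in $n$ variables, some affine section of $\mathcal D(P_{\rm avg})$ is affinely isomorphic to $\operatorname{conv}Z$.*

*Proof.* The expected energy of any rule is at most $TP_{\max}\Pr(A\ne\emptyset)$, so the average power constraint always holds.

At $x=0$, a better gain need not give a strictly better value, so the exchange argument of Theorem 2 is unavailable. We exclude unwanted ties by the encoding. Give each variable five users, and let $v(z,t)$ have the entries

$$(\,t,\ -z_j,\ z_j-t,\ 2z_j-t,\ t-2z_j\,)$$

on the users of variable $j$. Put $v_z=v(z,1)$ and

$$V=\{v(z,t):(z,t)\in\mathbb R^{n+1},\ Bz=tg\}.$$

Consider a vector of $V$ with entries in $\{0,\pm1\}$. If $t=0$, then $z_j$ and $2z_j$ both lie in $\{0,\pm1\}$, so the vector is zero. If $t=1$, then $z\in Z$. Hence the only nonzero such vectors are $\pm v_z$, $z\in Z$.

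The five entries sum to zero, so $\mathbf 1\in V^\perp$. Choose $y\in V^\perp\cap[1-\beta,1+\beta]^N$ that is orthogonal to no vector of $\{0,\pm1\}^N\setminus V$. Condition 1 of Lemma 1 then holds, with $i_0$ the first user. Each $v_z$ has $2n$ entries $+1$ and $2n$ entries $-1$. Lemma 3, applied to these two sets, gives condition 2.

The face of $\mathcal D(P_{\rm avg})$ that maximizes $y\cdot d$ is therefore (4). Intersecting it with the hyperplane $d_{i_0}=d^0_{i_0}+\theta$ gives the required section. ∎

Theorem 3 says that a single region, such as that of $5n$ identical Rayleigh users, contains all these polytopes at once. It applies to any fixed positive budget when $\lambda\le P_{\rm avg}/(NP_{\max})$.

## VII. Lower Bounds for the Capacity Region

### A. Size of a Description

**Theorem 4.** *Fix a multi-level or continuous law, $L$, $P_{\max}$ and $\lambda\in(0,1)$. For all large $N$ there are $T=\Theta(N)$ and $P_{\rm avg}$ such that:*

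1. *every linear description of $\mathcal D(P_{\rm avg})$ has size $2^{\Omega(N/\log N)}$;*
2. *for each fixed $r$, every description of width $r$ has size $2^{\Omega(\sqrt N)}$;*
3. *every semidefinite description has size $2^{\Omega(N^{1/13})}$.*

*Proof.* See Appendix A. ∎

For a multi-level law, one nonnegative variable per state and feasible set gives a linear description of size $(2|\mathcal M|+1)^N+O(N)$. Listing the fading states, as [1] does, is thus optimal among linear descriptions up to a factor $O(\log N)$ in the exponent. Part 2 shows that logarithmic constraints cannot bring the size down to a polynomial.

Theorems 2 and 3 lose only a constant factor in dimension, so stronger bounds for binary systems transfer directly. The recent preprint [14] reports linear exponents for polytopes built from bounded-degree graphs. We do not rely on it.

### B. Complexity of Admission Control

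**Theorem 5.** *Fix rational $L$ and $P_{\max}$, and a law that is either continuous or multi-level with rational levels. Admission control (Definition 3) is #P-hard under polynomial-time Turing reductions, even when all users have the same arrival rate.*

*Proof.* See Appendix B. ∎

Theorem 5 says that no test can run in time polynomial in the size of the instance and $\log(1/\epsilon)$, unless every #P function is computable in polynomial time.

### C. The Role of Power Control

The next example separates the effect of power control from that of fading.

**Lemma 4.** *Let $\mathcal M=\{1,3\}$, with rational probabilities, and let $P_{\max}=1$. Given the integer $K=\lfloor T/w(3)\rfloor$, membership in the fixed-power region $\mathcal D(P_{\max})$ can be decided exactly in polynomial time.*

*Proof.* We have $w(1)=2w(3)$, and we may assume $K\le2N$. For $y\ge0$, list the weights of the users in $A$ with gain $3$ as $\alpha_1\ge\alpha_2\ge\cdots$. List those with gain $1$ as $\alpha'_1\ge\alpha'_2\ge\cdots$. Pad both lists with zeros.

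Reserving room for a $k$th weak user changes the total weight by $\alpha'_k-\alpha_{K-2k+1}-\alpha_{K-2k+2}$, which is nonincreasing in $k$. Therefore

$$h(y,0)=\sum_{i\le K}\mathbb E\,\alpha_i+\sum_{1\le k\le K/2}\mathbb E\,(\alpha'_k-\alpha_{K-2k+1}-\alpha_{K-2k+2})^+ .$$

Each term involves at most three order statistics. Their joint law is computed in polynomial time by scanning the users in decreasing order of weight, keeping one counter per level and the values already determined.

The region is a polytope whose vertices have a common denominator of polynomial length. So an optimal vertex can be recovered from $h$ by perturbing $y$. Membership follows from the equivalence of optimization and separation [15, Ch. 6]. ∎

By Theorem 5, admission control for the same channel is #P-hard once the average power budget is part of the input.

## VIII. Conclusions

We studied how far a state-by-state description of the RT/NRT capacity region can be compressed. For on-off channels, the RT requirements have a closed-form test. For every multi-level or continuous law, exact linear, bounded-width convex and semidefinite descriptions have superpolynomial size in the worst case, and high-accuracy admission control is #P-hard. For multi-level laws, listing the states is nearly optimal among linear descriptions.

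Our hard instances carry a number of packets per slot proportional to $N$. Under continuous fading they also leave the average power constraint inactive. We do not know whether admission control remains hard for Rayleigh fading without a peak power constraint.

## Appendix A: Proof of Theorem 4

Taking affine sections or affine images does not increase the size or width of a description. By Theorems 2 and 3, it suffices to exhibit hard binary systems. Surplus users are removed by setting their $d_i$ to zero. The Cartesian product of the two systems below gives one instance for all three parts.

*1) Linear descriptions.* Göös, Jain and Watson [9, Thm. 1 and the remark after it] construct bounded-degree graphs on $m$ nodes whose independent set polytopes need linear descriptions of size $2^{\Omega(m/\log m)}$. Introduce a variable for each node and each edge, and impose $z_i+z_j+z_{ij}=1$ on every edge $ij$. This system has $O(m)$ variables, and its convex hull projects onto the independent set polytope. Take $m=\Theta(N)$.

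*2) Semidefinite descriptions.* The correlation polytope is

$$\mathrm{COR}_m=\operatorname{conv}\{zz^{\mathsf T}:z\in\{0,1\}^m\}.$$

It is an affine image of the convex hull of the binary system

$$z_{ij}+z'_{ij}=z_i,\qquad z_{ij}+z''_{ij}=z_j,\qquad z_{ij}+z'_{ij}+z''_{ij}+z'''_{ij}=1\qquad(i<j),$$

which forces $z_{ij}=z_iz_j$. The system has $O(m^2)$ variables, so we may take $m=\Theta(\sqrt N)$. Lee, Raghavendra and Steurer [10] show that semidefinite descriptions of $\mathrm{COR}_m$ have size $2^{\Omega(m^{2/13})}$. This proves part 3.

*3) Bounded width.* It remains to show that a width-$r$ description of $\mathrm{COR}_m$ has size $s=2^{\Omega(m)}$. For semidefinite blocks of fixed order, this is due to Fawzi and Parrilo [16]. For arbitrary convex sets, we add a covering argument to the method of [11], [17].

For $\alpha,z\in\{0,1\}^m$, let $M(\alpha,z)=(1-\alpha\cdot z)^2\le m^2$. For fixed $\alpha$, this is the value at $zz^{\mathsf T}$ of an affine function that is nonnegative on $\mathrm{COR}_m$.

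Choose a preimage $\xi_z$ of each $zz^{\mathsf T}$. Replace each $C_j$ by the polytope $\operatorname{conv}\{F_j(\xi_z)\}_z\subseteq C_j$. The lifted set becomes a smaller polyhedron that still contains every $\xi_z$. Apply Farkas' lemma to each of the affine functions above and group the terms by $j$, absorbing the nonnegative constant into one group. This gives

$$M=M_1+\dots+M_s,$$

where $M_j(\alpha,z)\ge0$ is an affine function of $F_j(\xi_z)\in\mathbb R^r$. So $M_j$ has rank at most $r+1$ and entries in $[0,m^2]$.

We use Razborov's lemma [12] in the following form. There are constants $\chi\in(0,1]$ and $c>0$ such that, for large $m$, there are distributions $\pi_0$ on pairs with $\alpha\cdot z=0$ and $\pi_1$ on pairs with $\alpha\cdot z=1$ satisfying

$$\pi_1(\mathcal R)\ge\chi\,\pi_0(\mathcal R)-2^{-cm} \tag{7}$$

for every product set $\mathcal R$.

Let $\delta=\chi/(4s)$. Choose a maximal $\delta$-separated set of rows of $M_j$ in the supremum norm. By comparing volumes, it has at most $(1+2m^2/\delta)^{r+1}$ members. Replace each row of $M_j$ by a nearest chosen row, and sum over $j$.

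The resulting matrix $\tilde M$ is within $\chi/4$ of $M$ in every entry. It is a sum of

$$Q\le s\,(1+8m^2s/\chi)^{r+1}$$

matrices, each the indicator of a set of rows times a function of $z$ with values in $[0,m^2]$. Applying (7) to the level sets of these matrices gives

$$\frac{\chi}{4}\ge\mathbb E_{\pi_1}\tilde M\ge\chi\,\mathbb E_{\pi_0}\tilde M-Qm^22^{-cm}\ge\frac{3\chi}{4}-Qm^22^{-cm}.$$

Thus $Q\ge\chi2^{cm}/(2m^2)$, and $s=2^{\Omega(m)}$ for fixed $r$. ∎

## Appendix B: Proof of Theorem 5

We reduce from the #P-hard problem of counting subset sums, the equality form of counting knapsack solutions (see [18]). Given positive integers $s_1,\dots,s_n$ and $g$, we must find the number $n_{\rm sol}$ of $z\in\{0,1\}^n$ with $s\cdot z=g$.

As in [8], we pass from membership to an expected optimum and read a count from its breakpoints. Most of the work lies in removing the breakpoints produced by other fading states.

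*1) The instance.* We use $a$ pairs of light users and a set $H$ of $b$ heavy users, with $U_z$ defined as in Theorem 2.

- For a multi-level law, take $a$, $b$ and the weights $c$ from Section V, and let $x=1$. The slot length is a rational $T'$ fixed in step 3.
- For a continuous law, take $a=b=n$, $c=\mathbf 1$, $x=0$ and $T=nw_*$.

Extend $s$ to length $a$ with entries $g+1$. This does not change $n_{\rm sol}$. Write $H=\{i_0,\dots,i_{b-1}\}$, and define

$$u_j=u_{\bar\jmath}=7^j,\qquad u_{i_l}=7^{a+l}\ \ (l\ge1),\qquad u_{i_0}=\sum_{j=1}^a7^j-\sum_{l=1}^{b-1}7^{a+l}.$$

For $v\in\{0,\pm1\}^N$,

$$u\cdot v=\sum_j7^j(v_j+v_{\bar\jmath}+v_{i_0})+\sum_{l\ge1}7^{a+l}(v_{i_l}-v_{i_0}). \tag{8}$$

This integer is zero only if every term in parentheses is zero.

*2) Use of the oracle.* The convex body $\mathcal K=\mathcal D\cap\{p\le P_{\max}+1\}$ lies in $[0,\lambda]^N\times[0,P_{\max}+1]$. In both instances, a single packet fits in the slot with probability at least a constant $\nu_0>0$. So $\mathcal K$ contains $[0,\lambda\nu_0/N]^N\times[P_{\max},P_{\max}+1]$.

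Admission control supplies a weak membership oracle for $\mathcal K$. For a convex body with known inner and outer balls, weak optimization reduces to weak membership in polynomial time [15, Sec. 4.3]. By (2), we can therefore compute $h(y,x)$ to any polynomial number of bits.

Moreover,

$$h=\sum_{k=0}^N\lambda^k(1-\lambda)^{N-k}h_k,$$

where $h_k$ is the sum, over sets $A$ of size $k$, of the expected maximum value given $A$. Interpolation at $N+1$ equally spaced values of $\lambda$ in $[1/3,2/3]$ loses only polynomially many bits. So we can compute $h_{a+b}$ to any polynomial number of bits.

*3) Choice of scales.* Call $c(S)-xJ_\omega(S)$ the *base value* of $S$. Let $\mathcal B$ be the set of all differences of base values.

In the continuous case, $\mathcal B$ consists of at most $M=2N+1$ integers. In the multi-level case, $J_\omega(S)$ depends only on the number of members of $S$ at each level. Hence $|\mathcal B|\le M=(N+1)^{2|\mathcal M|+4}$, whatever the slot length is.

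Let $\Lambda$ be an integer with polynomially many bits that exceeds $100$ times each of the following:

- $\|u\|_1$ and $\|s\|_1+g+1$;
- in the continuous case, $1/\beta$;
- in the multi-level case, $n^4/\kappa_0$ and $(2/\nu_{\min})^N$, where $\nu_{\min}$ is the least probability of a level.

Put $\tau_k=\Lambda^{-3k}$. In the multi-level case, choose a rational $T'$ in the range of Lemma 2 with $\phi(T'-T)<\tau_{2M+2}$. Since $\rho'\ne0$ on $\Phi$, bisection computes $\phi$, $T$, $c_0$ and $c_1$ to polynomially many bits in polynomial time. Rounding $c$ in oracle calls is harmless, because $h$ is $1$-Lipschitz in $y$ for the $\ell_1$ norm.

Call $k\in\{1,\dots,2M+1\}$ *good* if no $\xi\in\mathcal B$ has $|\xi|\in[\tau_{k+1},\tau_k)$. More than half of the indices are good. We run the procedure below for every $k$ and return the majority answer. It suffices to prove it correct for a good $k$.

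Fix such a $k$, and put $\sigma=\tau_k/\Lambda$ and $\eta=\tau_k/\Lambda^2$. For $t\in[g-1,g+1]$, define

$$y(t)=c+\sigma u+\eta\Big(\sum_js_j\mathbf 1_{\{j\}}+t\,\mathbf 1_{\{i_0\}}\Big).$$

These weights are positive, after enlarging $\Lambda$ by a constant factor if necessary. We compute the second difference

$$\Gamma=h_{a+b}(y(g+1),x)-2h_{a+b}(y(g),x)+h_{a+b}(y(g-1),x).$$

*4) The contributing states.* Consider two feasible sets with base difference $\xi$ and indicator difference $v$. Call them *close* if $|\xi|<\tau_{k+1}$ and $u\cdot v=0$.

If they are not close, then $|\xi+\sigma u\cdot v|\ge\sigma/2$, because $k$ is good and $\sigma\|u\|_1\le\tau_k/100$. The $\eta$ term changes their difference by at most $\sigma/100$. Their order is thus determined by $c+\sigma u$ and does not depend on $s$, $g$ or $t$.

Fix a state with $|A|=a+b$. Take a best set containing $i_0$ and a best set avoiding it. These can be chosen independently of $t$. If the first does not exist, or if the two are not close, the maximum value is affine in $t$ and contributes nothing to $\Gamma$.

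If they are close, (8) shows that their difference is $\mathbf 1_H-\mathbf 1_{U_z}$ for some $z\in\{0,1\}^a$. Since $|A|=a+b$, we then have $A=H\cup U_z$, and the two sets are $H$ and $U_z$.

Now suppose $A=H\cup U_z$. Only one user of each pair is present, so (8) shows that $H,U_z$ is the only possible close pair of distinct subsets of $A$. Let $\mathcal F_z$ be the event that these two sets are feasible, close, and better than all other feasible sets. This event is determined by the gains and by $c+\sigma u$. Those weights agree within each pair, and the gains are i.i.d. Hence its probability $m_0$, given $A$, is the same for all $z$, $s$ and $g$.

On $\mathcal F_z$, the maximum value is a constant plus $(\xi+\eta(t-s\cdot z))^+$, where $|\xi|<\eta/\Lambda$. Its second difference is

$$\big(\eta-|\xi+\eta(g-s\cdot z)|\big)^+,$$

which is within $|\xi|$ of $\eta\,\mathbf 1\{s\cdot z=g\}$. Summing over $z$ gives

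$$|\Gamma-\eta\,m_0\,n_{\rm sol}|\le2^a\eta/\Lambda. \tag{9}$$

In the continuous case $\xi$ is an integer, so $\xi=0$ and the left side of (9) vanishes.

*5) Recovering the count.* In the continuous case, unequal subset sums of $\mathbf 1+\sigma u$ differ by at least $\sigma$. Lemma 3 gives $m_0\ge(\kappa\sigma w_*/(4n))^{2n}$.

In the multi-level case, Lemma 2 and the choices of $T'$ and $\Lambda$ show that $\mathcal F_z$ occurs whenever $H$ has gain $\gamma_0$ and $U_z$ has gain $\gamma_1$. So $m_0\ge\nu_{\min}^N$.

In both cases, $\log(1/(\eta m_0))$ is polynomially bounded, and

$$\Big|\frac{\Gamma}{\eta m_0}-n_{\rm sol}\Big|\le\frac{2^{-a}}{100}.$$

Repeat the computation with the same scales, with $s=(1,\dots,1)$ and $g=0$. This equation has exactly one solution, so its second difference $\Gamma'$ satisfies $|\Gamma'/(\eta m_0)-1|\le2^{-a}/100$. Since $n_{\rm sol}\le2^a$, the ratio $\Gamma/\Gamma'$ is within $1/10$ of $n_{\rm sol}$. Computing it to polynomially many bits and rounding gives $n_{\rm sol}$. ∎
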